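\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\orth}{\mathsf{orth}}
\newcommand{\Id}{\mathbb I}

\begin{document}

\title{\LARGE\textbf{A Short Proof of the Convergence of FedPower}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A leading eigenspace often has to be computed from data that several parties hold and cannot share. The \textsf{FedPower} algorithm of Guo, Li, Chang, Wang and Zhang does this with noisy local power iterations and occasional aligned averaging. We give a short proof of its convergence theorem, under both full and partial participation, with no additional assumptions. The proof follows a single machine. We show that the global matrix maps each of that machine's subspaces nearly into the next one. We then run a vector orthogonal to the last subspace backward in time, and two scalar linear recursions give the error bound. No convergence result for the noisy power method is invoked. The only outside inputs are standard tail bounds.
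\end{abstract}

\section{Introduction}\label{sec:intro}

When a dataset is spread over many organizations, a learning algorithm must economize on messages and must keep those messages from revealing individual records. For eigenspace estimation, \citet{guo} meet both demands with \textsf{FedPower}. Each machine runs the power method on its own matrix and adds Gaussian noise for differential privacy. From time to time a server aligns the local iterates and averages them.

Their main result (Theorem 7 there) bounds the final error in terms of the noise level, the heterogeneity of the data and the disagreement between machines. Their Theorem 9 extends it to a server that hears from only a sample of the machines. The published argument turns the average of the local bases into a noisy power iteration. This average is not orthonormal, and every machine normalizes by a different triangular factor. The argument therefore constructs a common triangular factor, compares it with the local ones, bounds the smallest singular value of the average, and adapts the principal-angle analysis of \citet{hardt} to non-orthonormal iterates.

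None of these steps is needed. Let $Z_t$ be the basis held by the first machine and $A$ the global matrix. Convergence depends on one property of the iteration: if $v$ is orthogonal to $Z_t$, then $Av$ is nearly orthogonal to $Z_{t-1}$. This property involves only column spaces, so triangular factors never appear. It also lets us carry a single vector from the last iteration back to the first by an inexact power iteration. Any substantial component of that vector in the leading eigenspace would come to dominate it, and the vector could not then be orthogonal to the random initial subspace.

Section \ref{sec:prelim} recalls the algorithm, and Section \ref{sec:main} states the results for the two protocols. Section \ref{sec:related} compares the proof with earlier ones, and Section \ref{sec:conclusion} closes with an open question. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

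\subsection{Distributed Eigenspace Estimation}

Machine $i\in[m]$ holds a positive semi-definite matrix $A_i\in\mathbb R^{d\times d}$. The global matrix $A=\frac1m\sum_iA_i$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d\ge0$. Fix $1\le k<d$ with
\[
\Delta:=\sigma_k-\sigma_{k+1}>0 .
\]
Let $U_k$ contain the top $k$ orthonormal eigenvectors of $A$, and $U_\perp$ the remaining ones. Given an iteration rank $r$ with $k\le r\le d$, the goal is a matrix $Z\in\mathbb R^{d\times r}$ with small
\[
\operatorname{err}(Z):=\|(\Id_d-ZZ^\intercal)U_k\| .
\]

\subsection{The FedPower Algorithm}

Algorithm \ref{alg} restates Algorithms 2 and 3 of \citet{guo}. A fixed set $\mathcal I\subseteq[T]$ lists the \emph{communication steps}, for instance the multiples of a period $p$. The other steps are \emph{local}. Bases are aligned with the first machine by
\[
D_{t+1}^{(i)}\in\operatorname*{argmin}_{D\in\mathcal F}\|Z_t^{(i)}D-Z_t^{(1)}\|_F ,
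\]
with ties broken by a fixed rule. Here $\mathcal F$ is either the $r\times r$ orthogonal group (Procrustes alignment) or $\{\Id_r\}$.

Under \emph{full participation} all weights are $w_{t,i}=1/m$. Under \emph{partial participation} the weights change at communication steps. The server makes $K\le m$ fresh independent uniform draws from $[m]$, and $w_{t,i}$ is the fraction of them that equal $i$.

\begin{algorithm}[htb]
\small
\caption{\textsf{FedPower} \citep{guo}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $G\sim\mathcal N(0,1)^{d\times r}$ and set $Z_0^{(i)}=\orth(G)$ for all $i$.
\FOR{$t=1$ to $T$}
\STATE Every machine computes $Y_t^{(i)}=A_iZ_{t-1}^{(i)}+N_t^{(i)}$, with independent $N_t^{(i)}\sim\mathcal N(0,\nu^2)^{d\times r}$.
\STATE If $t\notin\mathcal I$, set $Z_t^{(i)}=\orth(Y_t^{(i)})$ for all $i$.
\STATE If $t\in\mathcal I$, set $Z_t^{(i)}=\orth\big(\sum_jw_{t,j}Y_t^{(j)}D_t^{(j)}\big)$ for all $i$.
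\ENDFOR
\STATE Form $\overline Z_T=\sum_iw_iZ_T^{(i)}D_{T+1}^{(i)}$ with the weights of the last communication (uniform if there was none), and output $\orth(\overline Z_T)$.
\end{algorithmic}
\end{algorithm}

Theorem 6 of \citet{guo} gives a value of $\nu$ that makes the algorithm differentially private. We study convergence only, and we allow every $\nu>0$.

\subsection{Notation}

We write $\|\cdot\|$ for the spectral or Euclidean norm and $s_{\min}$ for the smallest singular value. The matrix $\orth(Y)$ is the orthonormal factor in a thin QR factorization of $Y$, so its range contains that of $Y$. We write $v\perp Z$ for $Z^\intercal v=0$. Throughout, $L:=\log(dT)$. Note that $d\ge2$ and $L\ge\log2$.

\section{Convergence of Privacy-Preserving Distributed Eigenspace Estimation}\label{sec:main}

For each protocol we state a bound with explicit constants, followed by the theorem of \citet{guo} that it implies. The bounds use the same two quantities as theirs.

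\begin{defn}[Data similarity and residual error]
\[
\eta:=\max_{i\in[m]}\frac{\|A_i-A\|}{\sigma_1},\qquad
\rho:=\max_{0\le t\le T}\ \max_{i\in[m]}\|Z_t^{(i)}D_{t+1}^{(i)}-Z_t^{(1)}\| .
\]
\end{defn}

All machines agree at time $0$ and after each communication. Hence $\rho=0$ unless $m\ge2$ and some step is local.

\subsection{Full Participation Protocol}

\begin{thm}\label{thm:full}
Fix $T\ge1$ and $\tau\ge1$, and let $\zeta:=\nu(\sqrt d+\sqrt L)/\sqrt m$. Under full participation, with probability at least
\begin{equation}\label{eq:prob}
1-(dT)^{-1}-\tau^{-(r+1-k)}-e^{-d/2}, \tag{3.1}
\end{equation}
the following holds. For every $\epsilon$ such that
\begin{equation}\label{eq:hyp}
\frac{\zeta+\sigma_1(\eta+\rho)}{\Delta}\le\epsilon\le\frac{\sqrt r-\sqrt{k-1}}{700\,\tau\sqrt d}
\qquad\text{and}\qquad T\ge\frac{6\sigma_k}{\Delta}\log\frac1\epsilon, \tag{3.2}
\end{equation}
we have $\operatorname{err}(\orth(\overline Z_T))\le\operatorname{err}(\overline Z_T)\le33\epsilon$.
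\end{thm}

The first inequality always holds, so we state the remaining results for $\overline Z_T$ only.

\begin{cor}[Theorem 7 of \citealp{guo}]\label{cor:full}
Let
\[
\epsilon':=\frac{\nu\max\{\sqrt{dL/m},\,L/m\}+2\sigma_1(\eta+(2+\eta)\rho)}{\Delta\,(1-(1-1/m)\rho)} .
\]
Under full participation, with probability at least \eqref{eq:prob}, if
\[
0<\epsilon'\le\frac{\sqrt r-\sqrt{k-1}}{1400\,\tau\sqrt d}\qquad\text{and}\qquad T\ge\frac{6\sigma_k}{\Delta}\log\frac1{\epsilon'},
\]
then $\operatorname{err}(\overline Z_T)\le66\epsilon'$.
\end{cor}

Indeed, $\sqrt d+\sqrt L\le2\sqrt{dL}$ and $0<1-(1-1/m)\rho\le1$, so $\epsilon=2\epsilon'$ satisfies \eqref{eq:hyp}. The condition on $\epsilon'$ is the original $\epsilon'\lesssim\min\{1/2,(\sqrt r-\sqrt{k-1})/\sqrt d\}$, whose hidden constant is also of order $1/\tau$ in the original proof. The original $O(\frac{\sigma_k}{\Delta}\log\frac d{\epsilon'})$ iterations suffice.

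\subsection{Partial Participation Protocol}

Sampling changes only the noise term.

\begin{thm}\label{thm:partial}
Under partial participation, Theorem \ref{thm:full} holds with
\[
\zeta:=\nu(\sqrt d+\sqrt L)\Big(\frac3{\sqrt K}+\frac{2L}K\Big).
\]
\end{thm}

\begin{cor}[Theorem 9 of \citealp{guo}]\label{cor:partial}
Let
\[
\epsilon'':=\frac{\nu\max\{\sqrt{dL/K},L/K\}+2\sigma_1(\eta+(2+\eta)\rho)+\sigma_1\max\{\sqrt{L/K},L/K\}}{\Delta\,(1-\rho)} .
\]
For each $C_0\ge6$ there is a constant $C\ge1$, depending only on $C_0$, with the following property. Under partial participation, with probability at least \eqref{eq:prob}, if
\[
0<\epsilon''\le\frac{\sqrt r-\sqrt{k-1}}{700\,C\tau\sqrt d}\qquad\text{and}\qquad
\frac{6\sigma_k}{\Delta}\log\frac1{\epsilon''}\le T\le\frac{C_0\sigma_k}{\Delta}\log\frac d{\epsilon''},
\]
then $\operatorname{err}(\overline Z_T)\le33C\epsilon''$.
\end{cor}

The third summand of $\epsilon''$, the sampling bias, has no counterpart in Theorem \ref{thm:partial}. Apart from its noise, every aligned update is within $\sigma_1(\eta+\rho)$ of $AZ_{t-1}^{(1)}$, and so is any weighted average of the updates.

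\subsection{Discussion}

\paragraph{Randomness of $\rho$.}
The residual error depends on the run, and so do $\epsilon'$ and $\epsilon''$. For this reason we fix $T$ and state each result as an implication that holds on one event of high probability.

\paragraph{Noise at local steps.}
In \citet{guo}, the triangular factors are compared (Lemma 13 there) using the local recursion with the noise omitted. The local noise needs an argument, because it has size $\nu\sqrt d$, while the noise term of the theorem is only about $\nu\sqrt{d/m}$. Our argument is that independent noise drives two machines apart. Suppose that $m\ge2$, $r<d$, $\eta\le1$ and some step is local. Then \eqref{eq:visible} and \eqref{eq:local} below give, with probability at least $1-e^{-d/2}$,
\begin{equation}\label{eq:rholower}
\rho\ge\frac{\nu\sqrt d}{20\sigma_1+40\nu\sqrt d}. \tag{3.3}
\end{equation}
So the hypothesis that $\rho$ is small already controls the local noise. Taking $\eta=0$ in \eqref{eq:rholower} also shows that the separate estimate $\rho=O(\eta)$ (Theorem 8 there) needs a noise term when $\nu>0$. We neither use nor prove that estimate.

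\section{Related Works and Contributions}\label{sec:related}

The closest works are \citet{guo} and its noiseless precursor \citet{li}. The algorithm, the quantities $\eta$ and $\rho$, and the idea of considering the aligned average even at local steps come from them. Both papers derive a recursion for an averaged sequence and feed it to a variant of the analysis of \citet{hardt}. We know of no other proof of the \textsf{FedPower} theorem.

\citet{hardt} show that the tangent of a principal angle contracts. For $r>k$ they use a min--max formula over rank-$k$ projections, and an induction keeps the angle in the range where contraction holds. Our Lemma \ref{lem:back} is a result of their type, and our treatment of the random start is essentially theirs. Their theorem also allows different bounds on the noise and on its component along $U_k$, which the \textsf{FedPower} theorem does not use. \citet{balcan} improve the dependence on the gap, and \citet{nicolas} build on that analysis for private decentralized iteration. \citet{aguie} analyze an accelerated method with $r=k$ through a matrix recursion for the tangent. The distributed algorithms in these three papers communicate at every iteration.

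Two classical ideas lie behind our proof of Lemma \ref{lem:back}. One is the duality between subspace iteration and the motion of orthogonal complements \citep{watkins}. The other is the use of invariant cones in hyperbolic dynamics \citep[Section 6.2]{katok}.

\paragraph{Our Contributions.}
\begin{itemize}
\item A direct residual bound for one machine replaces the recursion for the averaged bases, the auxiliary triangular factors and the singular value bound for the average \citep[Lemmas 13 and 16]{guo}. It also accounts for the noise at local steps.
\item Two scalar linear inequalities replace the principal-angle analysis and its extension to non-orthonormal iterates \citep[Lemmas 11 and 12]{guo}. They hold at every step with no side condition to maintain, and they treat all $r\ge k$ alike.
\item Rotation invariance replaces the matrix Bernstein inequality for the aligned noise. Partial participation needs only a bound on the Euclidean norm of the weights.
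\end{itemize}

\section{Conclusion and Discussion}\label{sec:conclusion}

The convergence of \textsf{FedPower} follows from a residual bound for one machine and a backward iteration of one vector. By \eqref{eq:rholower}, the term $\sigma_1\rho/\Delta$ contains the noise of a single machine as soon as local steps are taken. It remains to determine when the output averages this noise away, which requires a finer measure of disagreement than $\rho$.

\section*{Appendix}

Parts \textbf{A} and \textbf{B} treat the two protocols. Part \textbf{C} proves the one technical lemma, and Part \textbf{D} states the tail bounds.

\subsection*{A. Full participation}

\subsubsection*{Proof of Theorem \ref{thm:full}}

Write $Z_t:=Z_t^{(1)}$, and let $Q_t\in\mathbb R^{d\times(d-r)}$ be an orthonormal basis of the orthogonal complement of its range, chosen as a function of $Z_t$. For every $t\in[T]$ put
\[
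\overline Y_t:=\sum_iw_{t,i}Y_t^{(i)}D_t^{(i)},\qquad \overline N_t:=\sum_iw_{t,i}N_t^{(i)}D_t^{(i)} .
\]

\paragraph{First step: Fix a good event.}
The matrices $D_t^{(i)}$ are orthogonal and are determined before step $t$. Given the past and the weights, $\overline N_t$ therefore has independent $\mathcal N(0,\nu^2\|w_t\|^2)$ entries, and $\|w_t\|=m^{-1/2}$. By Lemma \ref{lem:norm} with $x=2\sqrt L$, each of the inequalities
\begin{equation}\label{eq:noise}
\|\overline N_t\|\le2\zeta\quad(t\in[T]),\qquad
\frac1m\sum_i\|N_t^{(i)}\|\le2\nu\sqrt d+2\zeta\quad(t\text{ local}) \tag{A.1}
\end{equation}
fails with probability at most $(dT)^{-2}$. There are at most $2T$ of them, and $2T(dT)^{-2}\le(dT)^{-1}$.

By Lemmas \ref{lem:norm} and \ref{lem:smin}, except with probability $e^{-2d}+\tau^{-(r+1-k)}$,
\begin{equation}\label{eq:init}
\|G\|\le4\sqrt d,\qquad s_{\min}(G^\intercal U_k)\ge\frac{\sqrt r-\sqrt{k-1}}{e\tau}. \tag{A.2}
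\end{equation}

If $m\ge2$, $r<d$ and some step is local, let $s$ be the first local step. In that case we also require
\begin{equation}\label{eq:visible}
\|N_s^{(2)}\|\le4\nu\sqrt d,\qquad \|Q_s^\intercal Y_s^{(2)}\|\ge\nu\sqrt d/10. \tag{A.3}
\end{equation}
The first inequality fails with probability at most $e^{-2d}$. For the second, condition on the past and on $N_s^{(1)}$, which fixes $Q_s$. The $(d-r)\times r$ matrix $Q_s^\intercal Y_s^{(2)}$ then has independent Gaussian entries of variance $\nu^2$, and its first row or first column has at least $d/2$ entries. Lemma \ref{lem:ball} with $x=1/7$, applied to that vector, bounds the failure probability by $2^{-d}$.

Since $2e^{-2d}+2^{-d}\le e^{-d/2}$, all these inequalities hold together with probability at least \eqref{eq:prob}. The rest of the proof is deterministic. Let $\epsilon$ satisfy \eqref{eq:hyp}. As $\Delta\le\sigma_1$, we have $\eta,\rho\le\epsilon\le1/700$.

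\paragraph{Second step: Bound the residual.}
We claim that
\begin{equation}\label{eq:residual}
\|Q_t^\intercal AZ_{t-1}\|\le5\Delta\epsilon\qquad(t\in[T]). \tag{A.4}
\end{equation}
There is nothing to prove if $r=d$, so let $r<d$. Averaging the identity
\[
Y_t^{(i)}D_t^{(i)}-AZ_{t-1}=(A_i-A)Z_{t-1}^{(i)}D_t^{(i)}+A\big(Z_{t-1}^{(i)}D_t^{(i)}-Z_{t-1}\big)+N_t^{(i)}D_t^{(i)}
\]
gives $\|\overline Y_t-AZ_{t-1}\|\le\sigma_1(\eta+\rho)+2\zeta$. By \eqref{eq:hyp}, it now suffices to show that $\|Q_t^\intercal\overline Y_t\|\le4\sigma_1\rho+\zeta$.

At a communication step, $Q_t^\intercal\overline Y_t=0$. At a local step, the columns of $Y_t^{(i)}$ lie in the range of $Z_t^{(i)}$, and $\|Q_t^\intercal Z_t^{(i)}\|=\|Q_t^\intercal(Z_t^{(i)}D_{t+1}^{(i)}-Z_t)\|\le\rho$. Hence
\begin{equation}\label{eq:local}
\|Q_t^\intercal Y_t^{(i)}\|\le\rho\|Y_t^{(i)}\|\le\rho\big(2\sigma_1+\|N_t^{(i)}\|\big). \tag{A.5}
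\end{equation}
If $\rho=0$ we are done. Otherwise \eqref{eq:visible} applies, and with \eqref{eq:local} it gives $\nu\sqrt d/10\le(2\sigma_1+4\nu\sqrt d)/700$. Thus $\nu\sqrt d\le\sigma_1$. Averaging \eqref{eq:local} over $i$ and using \eqref{eq:noise}, we get
\[
\|Q_t^\intercal\overline Y_t\|\le\rho\,(2\sigma_1+2\nu\sqrt d+2\zeta)\le4\sigma_1\rho+\zeta .
\]

\paragraph{Third step: Conclude.}
We apply Lemma \ref{lem:back} with $\theta=30\epsilon$. Its condition (i) is \eqref{eq:residual}. For condition (ii), let $v\perp Z_0$. Then $G^\intercal v=0$, that is, $G^\intercal U_k(U_k^\intercal v)=-G^\intercal U_\perp(U_\perp^\intercal v)$. By \eqref{eq:init} and \eqref{eq:hyp},
\[
\|U_\perp^\intercal v\|\ge\frac{\sqrt r-\sqrt{k-1}}{4e\tau\sqrt d}\,\|U_k^\intercal v\|\ge60\epsilon\,\|U_k^\intercal v\| .
\]
The lemma gives $\operatorname{err}(Z_T)\le30\epsilon+\epsilon^2/(30\epsilon)\le31\epsilon$.

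The matrix $\overline Z_T$ is a convex combination of the $Z_T^{(i)}D_{T+1}^{(i)}$, so $\|\overline Z_T\|\le1$ and $\|\overline Z_T-Z_T\|\le\rho$. Therefore $\operatorname{err}(\overline Z_T)\le\operatorname{err}(Z_T)+2\rho\le33\epsilon$. Finally, the orthogonal projector $P$ onto the range of $\orth(\overline Z_T)$ satisfies $\Id_d-P=(\Id_d-P)(\Id_d-\overline Z_T\overline Z_T^\intercal)$, so orthogonalizing does not increase the error. \qed

\subsection*{B. Partial participation}

\subsubsection*{Proof of Theorem \ref{thm:partial}}

The weights at communication steps enter Part A only through being convex weights and through the bound on $\|\overline N_t\|$. So it is enough to add to the good event the inequalities
\begin{equation}\label{eq:weights}
\|w_t\|\le3/\sqrt K+2L/K\qquad(t\in\mathcal I), \tag{B.1}
\end{equation}
and to show that each fails with probability at most $(dT)^{-2}$. Together, \eqref{eq:noise} and \eqref{eq:weights} are still at most $2T$ inequalities. The bounds at local steps remain valid, because the new $\zeta$ exceeds the old one.

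Let $i_1,\dots,i_K$ be the draws at step $t$, and let $n=\sum_j\mathbf e_{i_j}=Kw_t$, where $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis of $\mathbb R^m$. Put $F=\|n\|$ and $F_j=\|n-\mathbf e_{i_j}\|$. Then $F_j$ does not depend on the $j$-th draw, and $0\le F-F_j\le1$. Cauchy--Schwarz gives $FF_j\ge F^2-n_{i_j}$, so
\[
\sum_j(F-F_j)\le\sum_jn_{i_j}/F=F .
\]
Also $\mathbb EF^2=K+K(K-1)/m\le2K$. Lemma \ref{lem:self} yields $\mathbb Ee^F\le e^{3\sqrt K}$, and Markov's inequality gives $\mathbb P(F>3\sqrt K+2L)\le(dT)^{-2}$. \qed

\subsubsection*{Proof of Corollary \ref{cor:partial}}

Here $\lesssim$ hides constants that depend only on $C_0$. Since $(\sigma_1/\Delta)\sqrt{L/K}\le\epsilon''\le1$, we have $L\le K$, $\sigma_k/\Delta\lesssim\sqrt K$ and $1/\epsilon''\lesssim\sqrt K$. Hence $T\lesssim\sqrt K\log(dK)$, and so $L\lesssim\log(dK)\le\sqrt{dK}$. It follows that
\[
\frac\zeta\nu=\frac{3(\sqrt d+\sqrt L)}{\sqrt K}+2\sqrt{\frac{dL}K}\Big(\sqrt{\frac LK}+\frac L{\sqrt{dK}}\Big)\lesssim\sqrt{\frac{dL}K}.
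\]
For a suitable $C$, Theorem \ref{thm:partial} therefore applies with $\epsilon=C\epsilon''$. \qed

\subsection*{C. Technical lemma}

\begin{lem}[Backward iteration]\label{lem:back}
Let $0<\theta\le1$, and let $Z_0,\dots,Z_T$ have orthonormal columns. Suppose that
\begin{itemize}
\item[(i)] $\|Z_{t-1}^\intercal Av\|\le\frac{\theta\Delta}6\|v\|$ for all $t\in[T]$ and all $v\perp Z_t$;
\item[(ii)] $\|U_\perp^\intercal v\|\ge2\theta\|U_k^\intercal v\|$ for all $v\perp Z_0$.
\end{itemize}
Then $\operatorname{err}(Z_T)\le\theta+\theta^{-1}e^{-T\Delta/(3\sigma_k)}$.
\end{lem}

\begin{proof}
The error is the maximum of $\|U_k^\intercal v_T\|$ over $v_T\perp Z_T$ with $\|v_T\|\le1$. Given such a vector, define
\[
v_{t-1}:=(\Id_d-Z_{t-1}Z_{t-1}^\intercal)Av_t,\qquad a_t:=\|U_k^\intercal v_t\|,\qquad b_t:=\|U_\perp^\intercal v_t\| .
\]
Then $v_t\perp Z_t$ for all $t$. By (i), $\|v_{t-1}-Av_t\|\le\frac{\theta\Delta}6(a_t+b_t)$, so
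\[
a_{t-1}\ge\sigma_ka_t-\tfrac{\theta\Delta}6(a_t+b_t),\qquad
b_{t-1}\le\sigma_{k+1}b_t+\tfrac{\theta\Delta}6(a_t+b_t).
\]
Put $\mu=\sigma_k-\Delta/3$ and $\lambda=\sigma_{k+1}+\Delta/3$, so that $0<\lambda<\mu$. Since $\theta\le1$,
\begin{align*}
a_{t-1}-\theta b_{t-1}&\ \ge\ \mu a_t-\theta\lambda b_t\ \ge\ \mu\,(a_t-\theta b_t),\\
b_{t-1}-\theta a_{t-1}&\ \le\ \lambda b_t-\theta\mu a_t\ \le\ \lambda\,(b_t-\theta a_t).
\end{align*}
Iterate both recursions, and join them at time $0$ by (ii):
\[
\mu^T(a_T-\theta b_T)\ \le\ a_0\ \le\ \frac{b_0-\theta a_0}{\theta}\ \le\ \frac{\lambda^Tb_T}{\theta}.
\]
The claim follows from $b_T\le1$ and $\lambda/\mu=1-\Delta/(3\mu)\le e^{-\Delta/(3\sigma_k)}$.
\end{proof}

\subsection*{D. Auxiliary lemmas}

\begin{lem}[Norms of Gaussian matrices]\label{lem:norm}
Let $r\le d$, and let $H_1,\dots,H_q\sim\mathcal N(0,1)^{d\times r}$ be independent. For $x\ge0$,
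\[
\mathbb P\Big(\frac1q\sum_i\|H_i\|>2\sqrt d+\frac x{\sqrt q}\Big)\le e^{-x^2/2}.
\]
\end{lem}

This is Gaussian concentration for a $q^{-1/2}$-Lipschitz function whose mean is at most $\sqrt d+\sqrt r$; see \citet[Propositions 10.1 and 10.3]{halko}.

\begin{lem}[Small balls]\label{lem:ball}
If $\xi$ is a Gaussian vector in $\mathbb R^n$ with any mean and covariance $\Id_n$, then $\mathbb P(\|\xi\|\le x\sqrt n)\le(\sqrt e\,x)^n$ for $x>0$.
\end{lem}

Indeed, the density is at most $(2\pi)^{-n/2}$, and the ball has volume at most $(2\pi ex^2)^{n/2}$.

\begin{lem}[Smallest singular value]\label{lem:smin}
If $H\sim\mathcal N(0,1)^{r\times k}$ with $r\ge k$, and $\tau\ge1$, then
\[
\mathbb P\Big(s_{\min}(H)<\frac{\sqrt r-\sqrt{k-1}}{e\tau}\Big)\le\tau^{-(r+1-k)}.
\]
\end{lem}

For $k=1$ this follows from Lemma \ref{lem:ball}. For $k\ge2$ and $\ell=r+1-k$, the bound of \citet{chen} gives $\mathbb P(s_{\min}(H)\le x)\le(ex\sqrt r/\ell)^\ell$ for $x>0$; see \citet[Proposition A.3]{halko}. Now use $\sqrt r-\sqrt{k-1}\le\ell/\sqrt r$.

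\begin{lem}[Self-bounding functions; \citealp{blm}]\label{lem:self}
Let $F\ge0$ be a function of finitely many independent random variables, and let $F_j$ be a function of all but the $j$-th. If $0\le F-F_j\le1$ for all $j$ and $\sum_j(F-F_j)\le F$, then $\log\mathbb Ee^{x(F-\mathbb EF)}\le(e^x-x-1)\mathbb EF$ for all real $x$. In particular, $\mathbb Ee^F\le e^{(e-1)\mathbb EF}$.
\end{lem}

This last lemma is used only for partial participation.

\end{document}
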